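\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}

\title{The critical convergence exponent for discrete approximations to expected maxima of Gaussian quasihelices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous zero-mean Gaussian process $X$ on $[0,1]$ is a quasihelix of index $H\in(0,1)$ if the $L_2$-norm of $X_t-X_s$ is comparable to $|t-s|^H$. We ask how fast the error $\Delta_n=\E\max_{0\le t\le1}X_t-\E\max_{0\le i\le n}X_{i/n}$ can decay for such a process. It turns out that a quasihelix of index $H$ with $\Delta_n=O(n^{-\alpha})$ exists if and only if
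\[
\alpha<\Bigl(\frac k2+\frac{\theta}{1+\theta}\Bigr)^{-1},
\]
where $k$ and $\theta$ are the integer and the fractional part of $1/H$. The necessity follows from a sharp bound for the time a quasihelix spends near its maximum. If, in addition, increments of very different lengths are nearly uncorrelated, then $\Delta_n=n^{-H+o(1)}$ along a set of integers of density one. This covers the sub-fractional and bi-fractional Brownian motions.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{0\le t\le 1}$ be a continuous zero-mean Gaussian process. Our subject is the error
\[
\Delta_n(X):=\E\max_{0\le t\le1}X_t-\E\max_{t\in G_n}X_t,
\qquad G_n:=\{0,1/n,\ldots,1\},
\]
made when its expected maximum is computed on a uniform grid. Following Kahane~\cite{Kahane}, we call $X$ an \emph{$H$-quasihelix}, where $H\in(0,1)$, if there are constants $C_1,C_2>0$ with
\begin{equation}\label{qh}
C_1|t-s|^H\le\|X_t-X_s\|_2\le C_2|t-s|^H,\qquad t,s\in[0,1].
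\end{equation}
The model example is the fractional Brownian motion (fBm) $B^H$.

Borovkov, Mishura, Novikov and Zhitlukhin~\cite{BMNZ} showed that the two inequalities in~\eqref{qh} give matching lower and upper bounds for the expected maximum, and that the right one implies
\begin{equation}\label{upper}
\Delta_n(X)=O\bigl(n^{-H}\sqrt{\ln n}\,\bigr).
\end{equation}
They also pointed out the lack of a good lower bound for $\Delta_n(X)$. The left inequality in~\eqref{qh} makes $X$ rough at every point and on every scale, so one might guess that it forces the exponent $H$. This raises the question: \emph{how fast can $\Delta_n(X)$ tend to zero for an $H$-quasihelix?}

The guess is wrong, and the answer depends on how $1/H$ is placed between two integers. Write
\begin{equation}\label{gamma}
\frac1H=k+\theta,\quad k\in\Z,\ \ 0\le\theta<1,\qquad
\nu(H):=\frac k2+\frac\theta{1+\theta},\qquad \gamma(H):=\frac1{\nu(H)}.
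\end{equation}
Our main result is that, for each $H\in(0,1)$,
\begin{equation}\label{main}
\text{some $H$-quasihelix has }\ \Delta_n(X)=O(n^{-\alpha})
\quad\Longleftrightarrow\quad \alpha<\gamma(H).
\end{equation}
One always has $H<\gamma(H)\le 2H$, with $\gamma(H)=2H$ exactly when $1/H$ is an integer. For $H\ge1/2$ the formula reads $\gamma(H)=2/(3-2H)$. Thus a process whose increments are as large as those of the Brownian motion can have error $O(n^{-0.99})$, but not $O(n^{-1})$. For $H=3/4$ the threshold is $4/3$, and for $H=2/5$ it is $3/4$.

No positive lower bound can hold for all quasihelices and all large $n$, since $\Delta_n(X)$ may vanish for every even $n$ (see Section~\ref{examples}). We prove that every $H$-quasihelix admits an $\alpha<\gamma(H)$ such that, for all $n$ outside a set of density zero, the error is either zero or at least $n^{-\alpha}$. It can vanish only on the multiples of a single integer $q\ge2$.

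Fast convergence needs dependence between different time scales. Suppose that a quasihelix satisfies
\begin{equation}\label{decor}
\lim_{\epsilon\to0}\ \sup_{0<|t-s|\le\epsilon|t'-s'|}
\bigl|\operatorname{corr}(X_t-X_s,\,X_{t'}-X_{s'})\bigr|=0 .
\end{equation}
Then we show that $\Delta_n(X)=n^{-H+o(1)}$ along a set of density one, so the exponent in~\eqref{upper} is exact.

Here is an informal explanation of~\eqref{gamma}. To attain accuracy $h$, the grid has to meet the set where $X$ is within $h$ of its maximum, and for that the set should have measure about $1/n$. Consider a convex plane curve that bends only on a Cantor set of dimension $\theta_1$. Along a piece of length $r$ its tangent turns by $r^{\theta_1}$. Hence a linear functional is within $h=r^{1+\theta_1}$ of its maximum on the fraction $h^{\theta_1/(1+\theta_1)}$ of the Cantor set. A quasihelix is a curve of dimension $1/H$ in $L_2$, so it has room for a product of such sets with $\sum_j\theta_j$ close to $1/H$. By concavity, the least value of $\sum_j\theta_j/(1+\theta_j)$ subject to $\sum_j\theta_j=1/H$ and $0\le\theta_j\le1$ is $\nu(H)$. The main task is to show that no other geometry, in finite or infinite dimension, does better.

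Other work on the discretization error has concentrated on particular processes. For the Brownian motion, $\sqrt n\,\Delta_n$ has an explicit positive limit~\cite{Siegmund}. For the fBm with $H<1/2$, the constant in~\eqref{upper} was improved in~\cite{BMNZ2}, and the structure of the paths at the maximum is studied in~\cite{Monch}. The analogous error for Pickands' constants is treated in~\cite{BJ}. The lower bounds for $\Delta_n$ in \cite{BMNZ,BMNZ2} are designed for small $H$ and are informative only for $n<e^{c/H}$. We know of no earlier lower bound for a general quasihelix as $n\to\infty$.

The points where a general Gaussian field is nearly maximal were studied by Ding, Eldan and Zhai~\cite{DEZ}, and our Lemma~\ref{diam} is a version of their argument with an independent copy of the field. For recent work on such points see \cite{Ota} and~\cite{Clusters}; the latter, like our Lemma~\ref{shift}, uses a Cameron--Martin comparison. Our construction has two borrowed ingredients. One is Assouad's method of separating scales~\cite{Assouad}. The other is the convex curve with curvature on a Cantor set. Such curves occur in Hilbert geometry, where the ratio $\theta/(1+\theta)$ appears in the volume entropy~\cite{CM}.

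Section~\ref{near} bounds the time spent near the maximum. Section~\ref{lower} derives the lower bounds for $\Delta_n(X)$, and Section~\ref{fast} gives the construction that completes the proof of~\eqref{main}. Examples are discussed in Section~\ref{examples}. Three geometric inequalities are proved in the Appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or $h$.

\section{Bounds for the time spent near the maximum}
\label{near}

For a continuous function $f$ on $[0,1]$ and $h\ge0$, put
\[
A_h(f):=\{t\in[0,1]: f(t)\ge\max f-h\},\qquad A_h:=A_h(X).
\]
The Lebesgue measure of a set $S$ is denoted by $|S|$.

\begin{theorem}\label{theo1}
Let $X$ be an $H$-quasihelix.

{\rm (i)} There is a $\beta>\nu(H)$, depending only on $H$ and $C_2/C_1$, such that
\begin{equation}\label{occ}
h^{-\beta}|A_h|\to0\quad\text{in probability as }h\to0.
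\end{equation}

{\rm (ii)} If \eqref{decor} holds, then \eqref{occ} is true for every $\beta<1/H$.
\end{theorem}

\begin{remark}
No fixed $\beta>\nu(H)$ serves all $H$-quasihelices. Indeed, we show in Section~\ref{lower} that \eqref{occ} rules out $\Delta_n(X)=O(n^{-\alpha})$ for $\alpha>1/\beta$, while Theorem~\ref{theo3} attains every $\alpha<1/\nu(H)$.
\end{remark}

The proof shows that the image of $A_h$ in $L_2$ is both short and flat. To measure the first property, let $D(S):=\sup_{s,t\in S}\|X_t-X_s\|_2$. We also write $\mu:=\E\max_{0\le t\le 1}X_t$.

\begin{lemma}\label{diam}
For every $h>0$, one has $\E D(A_h)\le\sqrt{2\pi h}\,(1+\mu/2)$.
\end{lemma}

\begin{proof}
If $X'$ is an independent copy of $X$, then
\[
\sqrt{1+h}\,\mu=\E\max_{0\le t\le1}(X_t+\sqrt h\,X'_t)\ge\mu-h+\sqrt h\,\E\max_{t\in A_h}X'_t .
\]
Since $\E\max\{X'_s,X'_t\}=\|X_t-X_s\|_2/\sqrt{2\pi}$, conditioning on $X$ shows that the last expectation is at least $\E D(A_h)/\sqrt{2\pi}$. It remains to use $\sqrt{1+h}\le1+h/2$.
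\end{proof}

In particular, a quasihelix a.s.\ attains its maximum at a single point, which we call~$\tau$.

To measure flatness, let $\vol(\xi_1,\ldots,\xi_j)$ be the square root of the Gram determinant of $\xi_1,\ldots,\xi_j\in L_2$. Define $\Phi_j(R,V)$ as the supremum of $|S|$ over all compact $S\subset[0,1]$ such that $D(S)\le R$ and, for some $t\in S$,
\begin{equation}\label{flat}
\vol(X_{s_1}-X_t,\ldots,X_{s_j}-X_t)\le V\quad\text{for all }s_1,\ldots,s_j\in S.
\end{equation}
The next lemma reduces the problem to estimating this deterministic quantity. It does not use~\eqref{qh}.

\begin{lemma}\label{shift}
Let $h,R>0$, $j\ge1$ and $0<p\le1/e$. Then
\[
\E\bigl(|A_h|;\,D(A_{4h})\le R\bigr)\le p+e^3\,\Phi_j(R,V),
\quad\text{where } V:=\frac{(8jh\ln(1/p))^j}{p}.
\]
\end{lemma}

\begin{proof}
Put $\delta:=1/\ln(1/p)\le1$ and $\Phi:=\Phi_j(R,V)$. For a fixed $t\in[0,1]$ consider the event $N:=\{t\in A_h,\ D(A_{4h})\le R\}$. It suffices to prove that
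\begin{equation}\label{pointwise}
\P(N)\le p+e^3\,\P\bigl(t\in A_{2h},\ |A_{2h}|\le\Phi\bigr)
\end{equation}
and to integrate in $t$. We may assume that $\P(N)\ge p$. The idea is to shift $X$ by a small multiple of its conditional mean
\[
\psi(s):=\E(X_s\mid N),\qquad s\in[0,1].
\]
On $N$ we have $X_t-X_s\ge-h$ for all $s$. Therefore $\psi(t)-\psi(s)\ge-h$ as well.

First we check that the non-random set $S_t:=\{s:\psi(t)-\psi(s)\le3h/\delta\}$ satisfies~\eqref{flat}. Let $s_1,\ldots,s_j\in S_t$. On $N$ the variables $X_t-X_{s_i}+h$ are non-negative, and their conditional means are at most $4h/\delta$. By Markov's inequality, all of them lie in $[0,8jh/\delta]$ with probability at least $\P(N)/2\ge p/2$. If the volume $v$ in~\eqref{flat} is positive, their joint density is at most $(2\pi)^{-j/2}/v\le1/(2v)$. Hence $p\le(8jh/\delta)^j/v$, that is, $v\le V$.

Now suppose that $N$ occurs, and let $f:=X+\delta\psi$. Then $f(t)-f(s)\ge-2h$ for all $s$, so $t\in A_{2h}(f)$. If $s\in A_{2h}(f)$, then
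\[
(X_t-X_s)+\delta(\psi(t)-\psi(s))\le2h .
\]
Both terms on the left are at least $-h$, so both are at most $3h$. This shows that $A_{2h}(f)\subset A_{4h}\cap S_t$. By the definition of $\Phi$,
\begin{equation}\label{incl}
N\subset\bigl\{t\in A_{2h}(X+\delta\psi),\ |A_{2h}(X+\delta\psi)|\le\Phi\bigr\}.
\end{equation}

It remains to estimate the cost of the shift. Let $\zeta$ be the orthogonal projection of $\mathbf 1_N/\P(N)$ onto the closed linear span of $X$ in $L_2$. Then $\psi(s)=\E\zeta X_s$ and $\E(\zeta\mid N)=\|\zeta\|_2^2$. As $\zeta$ is Gaussian, Jensen's inequality gives
\[
\|\zeta\|_2^2\le\ln\E(e^\zeta\mid N)\le\tfrac12\|\zeta\|_2^2+\ln(1/p),
\]
and so $\|\zeta\|_2^2\le2/\delta$. By the Cameron--Martin formula, under the measure with density $\exp(-\delta\zeta-\delta^2\|\zeta\|_2^2/2)$ the process $X+\delta\psi$ has the original law of $X$. Using~\eqref{incl} and Jensen's inequality once more, we get
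\begin{align*}
\P\bigl(t\in A_{2h},\ |A_{2h}|\le\Phi\bigr)
&\ge\E\bigl(e^{-\delta\zeta-\delta^2\|\zeta\|_2^2/2};\,N\bigr)\\
&\ge\P(N)\,e^{-(\delta+\delta^2/2)\|\zeta\|_2^2}\ge e^{-3}\,\P(N).
\end{align*}
This proves~\eqref{pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo1}]
Take $R:=h^{1/2}\ln(1/h)$. Then $\P(D(A_{4h})>R)\to0$ by Lemma~\ref{diam}. Hence, by Markov's inequality, \eqref{occ} holds for all $\beta<\beta_0$ whenever the bound in Lemma~\ref{shift} is at most $h^{\beta_0+o(1)}$.

(i) Let $\eta>0$ be the constant from Proposition~\ref{tube} in the Appendix, and put
\[
\beta_0:=\frac k2+\frac{\theta+\eta/2}{1+\theta+\eta}.
\]
Since $\theta/(1+\theta)<1/2$, we have $\beta_0>\nu(H)$. Apply Lemma~\ref{shift} with $j=k+1$ and $p=h^{\beta_0}$, so that $V=h^{k+1-\beta_0+o(1)}$. Proposition~\ref{plate} gives $\Phi_{k+1}(R,V)\le h^{a+o(1)}$, where
\begin{align*}
a&=\frac{k(1-\theta-\eta)-\eta}2+(\theta+\eta)(k+1-\beta_0)\\
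&=\frac k2(1+\theta+\eta)+\theta+\frac\eta2-(\theta+\eta)\beta_0=\beta_0 .
\end{align*}

(ii) Apply Lemma~\ref{shift} with $p=h^{1/H}$ and any $j$. By Proposition~\ref{scales}, the bound is at most $h^{\beta_0+o(1)}$ with $\beta_0=1/H-1/(jH^2)$. This is arbitrarily close to $1/H$ for large~$j$.
\end{proof}

\section{Lower bounds for the discrete approximation}
\label{lower}

A set of small measure may still contain points of a given grid. We show here that, apart from the point $\tau$ itself, $A_h$ cannot meet many of the grids $G_n$.

\begin{theorem}\label{theo2}
Let $X$ be an $H$-quasihelix. Then $\{n:\Delta_n(X)=0\}$ is either empty or the set of multiples of an integer $q\ge2$. Moreover:

{\rm (i)} There is an $\alpha<\gamma(H)$, depending only on $H$ and $C_2/C_1$, such that
\begin{equation}\label{dens}
\lim_{N\to\infty}\frac1N\,\#\bigl\{n\le N:\ 0<\Delta_n(X)<n^{-\alpha}\bigr\}=0 .
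\end{equation}

{\rm (ii)} If \eqref{decor} holds, then $\Delta_n(X)>0$ for all $n$, and \eqref{dens} is true for every $\alpha>H$.
\end{theorem}

\begin{remark}
By (i), $\Delta_n(X)\ge n^{-\alpha}$ on a set of lower density at least $1/2$. In particular, $n^{\gamma(H)}\Delta_n(X)$ is unbounded, which is the direct implication in~\eqref{main}. Part~(ii), the bound~\eqref{upper} and a diagonal argument give $\Delta_n(X)=n^{-H+o(1)}$ along a set of density one.
\end{remark}

\begin{proof}
Let $p_n:=\P(\tau\notin G_n)$. Then $\Delta_n(X)=0$ if and only if $p_n=0$. Since $G_n\cap G_m=G_{\gcd(n,m)}$, the set of such $n$ is empty or consists of the multiples of its least element.

If $\Delta_n(X)=0$, each $X_t-X_0$ lies in the linear span of the variables $X_s-X_0$, $s\in G_n$. Otherwise it would have a positive conditional variance given them, and would exceed all of them with positive probability. For $n=1$ this would place all $X_t$ on a segment in $L_2$, which contradicts Proposition~\ref{tube} as $w\to0$. Under~\eqref{decor} it is impossible for every $n$, because there are then arbitrarily many almost orthogonal increments.

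In view of Theorem~\ref{theo1}, it remains to show that \eqref{occ} with some $\beta>0$ implies \eqref{dens} for every $\alpha>1/\beta$. Fix $\alpha'\in(1/\beta,\alpha)$ and $\epsilon>0$ with $\alpha'\beta(1-2\epsilon)\ge1$, and set
\[
h:=N^{-\alpha'},\qquad h':=h^{1-2\epsilon},\qquad Q:=h^{-(1-\epsilon)/(2H)}.
\]
Let $\ell$ be the ordinary diameter of $A_h$, and let $q_*$ be the least denominator of a rational point of $A_h\setminus\{\tau\}$. As $N\to\infty$,
\begin{equation}\label{three}
1/q_*\to0,\qquad Q\ell\to0,\qquad N|A_{h'}|\to0\qquad\text{in probability.}
\end{equation}
The first relation holds since $A_h\downarrow\{\tau\}$. The second follows from Lemma~\ref{diam} and $\ell\le(D(A_h)/C_1)^{1/H}$, and the third from~\eqref{occ}. Further, the paths of $X$ are a.s.\ H\"older continuous of every order $H'<H$, and $Q^{-2H'}=o(h')$ when $H'$ is close to $H$. So, with probability tending to one, $A_{h'}$ contains the $Q^{-2}$-neighbourhood of $A_h$ in $[0,1]$.

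On that event we estimate the sum $\Sigma$ of $1/q$ over all irreducible fractions $a/q\in A_h\setminus\{\tau\}$ with $q\le N$. Group them according to $u\le q<2u$, where $u=1,2,4,\ldots$ Two fractions of one group are more than $1/(4u^2)$ apart. Thus a group has at most $1+4u^2\ell$ elements, and it is empty if $2u\le q_*$. For $u>Q$, the neighbourhoods of radius $1/(8u^2)$ of its elements in $[0,1]$ are disjoint and lie in $A_{h'}$, so the group has at most $8u^2|A_{h'}|$ elements. Summing over $u\le Q$ and over $Q<u\le N$, we obtain
\[
\Sigma\le4/q_*+8Q\ell+16N|A_{h'}| .
\]
Hence $\Sigma\to0$ in probability by~\eqref{three}.

An irreducible fraction $a/q$ belongs to at most $N/q$ of the grids $G_1,\ldots,G_N$. So, if $\pi_{n,N}$ is the probability that $G_n$ meets $A_h\setminus\{\tau\}$, then
\[
\frac1N\sum_{n\le N}\pi_{n,N}\le\E\min\{\Sigma,1\}\to0 .
\]
On the other hand,
\[
\Delta_n(X)\ge h\,\P(G_n\cap A_h=\emptyset)\ge h\,(p_n-\pi_{n,N}).
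\]
Fix $\delta>0$. All but $o(N)$ of the integers $n\le N$ satisfy both $\pi_{n,N}\le\delta/2$ and $\delta h/2\ge n^{-\alpha}$. For those $n$, the inequality $p_n\ge\delta$ implies $\Delta_n(X)\ge n^{-\alpha}$.

Finally, we check that the upper density of $\{n:0<p_n<\delta\}$ tends to zero with $\delta$. If $\tau$ is irrational with positive probability, or takes only finitely many values, this set is empty for small $\delta$. Otherwise $\tau$ has atoms at irreducible fractions $a/q$ with arbitrarily large $q$. When $\delta\le\P(\tau=a/q)$, the inequality $p_n<\delta$ forces $q$ to divide $n$, so the upper density is at most $1/q$. This completes the proof of~\eqref{dens}.
\end{proof}

\section{Quasihelices with fast convergence}
\label{fast}

We now prove the converse implication in~\eqref{main}.

\begin{theorem}\label{theo3}
For every $H\in(0,1)$ and $0<\alpha<\gamma(H)$ there is an $H$-quasihelix $X$ with $\Delta_n(X)=O(n^{-\alpha})$.
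\end{theorem}

\begin{remark}
The process constructed below is a combination of finitely many independent normal variables with non-random coefficients. The ratio $C_2/C_1$ has to grow without bound as $\alpha\uparrow\gamma(H)$, by Theorem~\ref{theo2}(i).
\end{remark}

\begin{proof}
Let $d:=\lceil1/H\rceil$ and $\theta_1=\cdots=\theta_k:=1$. If $\theta>0$, let also $\theta_d:=\theta$. For a large integer $b$ put
\[
\rho:=b^{-H},\qquad m_j:=\lfloor\rho^{-\theta_j}/2\rfloor\ge2,\qquad m:=m_1\cdots m_d .
\]
Then $m_j\rho\le1/2$ and $4^{-d}b\le m\le b/2$. As $b\to\infty$,
\[
\nu_b:=\frac{\ln(b/m)}{\ln(1/\rho)}+\sum_{j=1}^d\frac{\ln m_j}{\ln(m_j/\rho)}
\to\sum_{j=1}^d\frac{\theta_j}{1+\theta_j}=\nu(H).
\]
We fix $b$ such that $\alpha\nu_b<1$.

\smallskip
\emph{Step 1: convex curves.} Let $K_j\subset[0,1-\rho]$ be the Cantor set of points
\[
x=\frac1{m_j}\sum_{l\ge1}a_l\rho^{\,l-1}\quad\text{with digits } a_l\in\{0,\ldots,m_j-1\}.
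\]
If the digits of two points first differ in position $l+1$, their distance on the circle $\R/\Z$ is between $\rho^{\,l+1}$ and $\rho^{\,l}$. Let $F_j$ be the distribution function of a point with independent uniform digits. Identifying $\R^2$ with the complex plane, define
\[
\Gamma_j(x):=\int_0^x e^{2\pi\ii F_j(u)}\,du,\qquad x\in[0,1].
\]
We have $\Gamma_j(1)=0$, because $F_j(x+1/m_j)=F_j(x)+1/m_j$ for $0\le x\le1-1/m_j$. Thus $\Gamma_j$ is a $C^1$ map of $\R/\Z$ with unit speed. It is injective: along one of the two arcs between two given points the tangent turns by at most $\pi$, and the chord then has a positive projection on the middle tangent direction. Hence $\Gamma_j$ is bi-Lipschitz on $\R/\Z$.

Let $g\in\R^2$. As $\Gamma_j$ is affine on the gaps of $K_j$, the function $\langle g,\Gamma_j\rangle$ attains its maximum at some $x^*\in K_j$, and there $\langle g,\Gamma_j'(x^*)\rangle=0$. If $x\in K_j$ has the same first $l$ digits as $x^*$, then $|x-x^*|\le\rho^{\,l}$ and $|F_j(x)-F_j(x^*)|\le m_j^{-l}$. Therefore
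\begin{equation}\label{cap}
\langle g,\Gamma_j(x^*)\rangle-\langle g,\Gamma_j(x)\rangle\le2\pi|g|\,(\rho/m_j)^l .
\end{equation}

\smallskip
\emph{Step 2: a time parameter for $K_1\times\cdots\times K_d$.} Call the $m$ elements of $\prod_j\{0,\ldots,m_j-1\}$ \emph{letters}, and number them by $\iota(a)\in\{0,\ldots,m-1\}$. For every finite word $w$ take a number $U_w\in\{0,\ldots,b-1\}$. These numbers will be chosen in Step~5, and no constant before then depends on them.

Define intervals $I_w$ recursively, starting from $I_\emptyset:=[0,1]$. Cut $I_w$ into $b$ equal closed parts numbered $0,\ldots,b-1$, and let $I_{wa}$ be the part with number $U_w+2\iota(a)$ modulo $b$. Since $2m\le b$, different letters get different and non-adjacent parts. Let $\Cc$ be the set of points that lie in intervals $I_w$ with arbitrarily long $w$.

Each $t\in\Cc$ is coded by an infinite word. The $j$th components of its letters are the digits of a point $x_j(t)\in K_j$. Put
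\[
Y(t)=(Y_1(t),\ldots,Y_d(t)),\qquad Y_j(t):=\Gamma_j(x_j(t)).
\]
If the codes of $t$ and $s$ first differ in position $l+1$, then $b^{-l-1}\le|t-s|\le b^{-l}$, while $|Y(t)-Y(s)|$ is comparable to $\rho^{\,l}$. Thus
\begin{equation}\label{onC}
c|t-s|^H\le|Y(t)-Y(s)|\le C|t-s|^H,\qquad t,s\in\Cc .
\end{equation}

\smallskip
\emph{Step 3: filling the gaps.} Extend $Y$ periodically to $\Cc^*:=\Cc+4\Z$, and then linearly across the gaps of $\Cc^*$. The extension is $H$-H\"older on $\R$, and $Y_j$ takes values in the convex hull of the curve $\Gamma_j$. Let $\omega(t)$ be the distance from $t$ to $\Cc^*$. There is a small $\kappa\in(0,1/4)$ such that
\[
|Y(t)-Y(s)|\ge c|t-s|^H\quad\text{if } |t-s|\le2\text{ and }\omega(t),\omega(s)\le\kappa|t-s| .
\]
Indeed, the points of $\Cc^*$ nearest to $t$ and $s$ then lie in the same copy of $\Cc$, and \eqref{onC} applies to them.

To treat the other pairs, take a large integer $q$ and define $Z=(Z_1,\ldots,Z_q)$ by
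\[
Z_r(t):=\sum_{l\ge-1,\ l\equiv r\ (\mathrm{mod}\ q)}2^{-lH}\min\{2^l\omega(t),1\}\,e^{\ii2^lt}.
\]
The increment of the $l$th term between $s$ and $t$ is at most $2^{1-lH}\min\{2^l|t-s|,1\}$ in modulus. So $Z$ is bounded and $H$-H\"older, and it vanishes on $\Cc^*$.

Suppose that $0<|t-s|\le2$ and $\omega(t)>\kappa|t-s|$. Choose $l\ge-1$ with $1/2<2^l|t-s|\le1$. The increment of the $l$th term has modulus at least $2^{-lH}(\kappa/2)\sin(1/2)$. The other terms of the same $Z_r$ contribute at most
\[
2^{1-lH}\sum_{i\ge1}\bigl(2^{-iqH}+2^{-iq(1-H)}\bigr).
\]
We fix $q$ so large that this is less than half of the former bound. Altogether,
\begin{equation}\label{local}
|Y(t)-Y(s)|+|Z(t)-Z(s)|\ge c|t-s|^H\quad\text{whenever }|t-s|\le2 .
\end{equation}

\smallskip
\emph{Step 4: the process.} The new coordinates must not create new maxima, so we place them inside a simplex whose vertices are visited on $\Cc^*$. Consider the $4q$ positive and negative parts of the functions $\operatorname{Re}Z_r$ and $\operatorname{Im}Z_r$. List each of them five times, and multiply the list by a small positive constant. This gives a vector $W(t)$ with $J:=20q$ non-negative coordinates whose sum $\sigma(t)$ is at most $1/2$.

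Let $e_0,\ldots,e_{J-1}$ be the standard basis of $\R^J$ and $T:=4J-3$. Let $\lambda:[0,T]\to\R^J$ equal $e_i$ on $[4i,4i+1]$ and be linear between these intervals. Then
\[
z(t):=(1-\sigma(t))\lambda(t)+W(t)
\]
is $H$-H\"older, lies in the convex hull of the $e_i$, and equals $e_i$ on $\Cc+4i$.

The vectors $\lambda(t)$ and $\lambda(s)$ together have at most four non-zero coordinates. So each of the $4q$ functions has a copy in a coordinate where $z=W$ at both $t$ and $s$. Hence $|W(t)-W(s)|\le C|z(t)-z(s)|$. The same bound follows for the increments of $Z$ and of $\lambda=(z-W)/(1-\sigma)$. Since $|\lambda(t)-\lambda(s)|\ge c$ for $|t-s|\ge2$, we conclude from~\eqref{local} that the increments of $(Y,z)$ are comparable to $|t-s|^H$ on all of $[0,T]$.

Take independent standard normal vectors $g_0\in\R^J$ and $g_1,\ldots,g_d\in\R^2$. Then
\[
X_t:=\langle g_0,z(Tt)\rangle+\sum_{j=1}^d\langle g_j,Y_j(Tt)\rangle,\qquad t\in[0,1],
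\]
is an $H$-quasihelix, and
\[
\max_{0\le t\le1}X_t\le X^*:=\max_i\langle g_0,e_i\rangle+\sum_{j=1}^d\max_x\langle g_j,\Gamma_j(x)\rangle .
\]

\smallskip
\emph{Step 5: the grids.} Let $n\ge T$ and $h:=n^{-\alpha}$. Let $l_0$ and $l_j$, $1\le j\le d$, be the least integers with $\rho^{\,l_0}\le h$ and $(\rho/m_j)^{l_j}\le h$. Note that $l_j\le l_0$. A \emph{pattern} consists of an index $i\in\{0,\ldots,J-1\}$ and, for each $j$, a choice of the first $l_j$ digits of a point of $K_j$. There are at most $Jb^{l_0}\le Cn^{\alpha/H}$ patterns. A word \emph{fits} a pattern if none of its letters contradicts the chosen digits. The pattern is \emph{hit} if the set $TG_n-4i$ meets $I_w$ for some fitting word $w$ of length $l_0$.

Suppose that all patterns are hit. Given $g_0,\ldots,g_d$, form the pattern from an index $i$ and points $x_j^*\in K_j$ that attain the maxima in $X^*$. Take $s\in G_n$ and a fitting word $w$ of length $l_0$ with $Ts-4i\in I_w$, and then take $t$ with $Tt-4i\in\Cc\cap I_w$. By~\eqref{cap}, $X_t\ge X^*-2\pi h\sum_{j\ge1}|g_j|$. Also $|t-s|^H\le\rho^{\,l_0}\le h$. Hence $X_s\ge X^*-Ch\sum_{j\ge0}|g_j|$, and $\Delta_n(X)\le Ch$.

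It remains to find numbers $U_w$ for which all patterns are hit for all large $n$. Choose them independently and uniformly, and fix $n$ and a pattern. Let $f_l$ be the number of letters allowed in position $l$, so that
\[
\prod_{l=1}^{l_0}\frac{f_l}b=\Bigl(\frac mb\Bigr)^{l_0}\prod_{j=1}^dm_j^{-l_j}\ge c\,h^{\nu_b}.
\]
Put $l_*:=\lfloor\log_b(n/T)\rfloor$. Every closed subinterval of $[0,1]$ of length $b^{-l_*}$ contains a point of $TG_n-4i$. So the pattern is hit if $l_*\ge l_0$.

If $l_*<l_0$, condition on the $U_w$ with $w$ shorter than $l_*$. There are $f_1\cdots f_{l_*}$ fitting words of length $l_*$, and we select a point of $TG_n-4i$ in each of their intervals. At each later level $l$, a given part of the current interval is assigned to an allowed letter with probability $f_l/b$. Thus each selected point stays in fitting intervals up to level $l_0$ with probability at least $\prod_{l_*<l\le l_0}(f_l/b)$. These events are conditionally independent, as they involve disjoint families of the $U_w$. The pattern is therefore missed with probability at most
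\[
\exp\Bigl(-b^{\,l_*}\prod_{l=1}^{l_0}\frac{f_l}b\Bigr)\le\exp\bigl(-c\,n^{1-\alpha\nu_b}\bigr).
\]
The sum of these bounds over all patterns and all $n$ is finite. By the Borel--Cantelli lemma, almost every choice of the $U_w$ has the required property. We fix one such choice, and the proof is complete.
\end{proof}

\section{Examples}
\label{examples}

The first example shows that the exception for multiples of $q$ in Theorem~\ref{theo2} is needed. The others satisfy~\eqref{decor}.

\smallskip
\noindent{\bf 1.~The von Koch process.} Let $\Gamma:[0,1]\to\R^2$ be the von Koch curve with its natural parametrization, and let $g$ be a standard normal vector in $\R^2$. Then $X_t:=\langle g,\Gamma(t)\rangle$ is a quasihelix with $H=\log_43$. The curve lies in the triangle with vertices $\Gamma(0)$, $\Gamma(1/2)$ and $\Gamma(1)$. Hence $\Delta_n(X)=0$ for every even~$n$.

\smallskip
\noindent{\bf 2.~Stationary increments.} Let an $H$-quasihelix $X$ be the restriction of a process on $\R$ with stationary increments. In the spectral representation, $X_t-X_s$ corresponds to the function $(e^{\ii tx}-e^{\ii sx})/(\ii x)$ in $L_2(F)$, for some measure $F$ on $\R$. The right inequality in~\eqref{qh} with $|t-s|=1/y$, followed by summation over dyadic intervals, gives
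\[
F([-y,y])\le Cy^{2-2H},\qquad\int_{|x|>y}x^{-2}F(dx)\le Cy^{-2H},\qquad y\ge1 .
\]
Consider two increments of lengths $u\le v$. Split the integral for their covariance at $|x|=y:=(uv)^{-1/2}$. By the Cauchy--Schwarz inequality, the modulus of the covariance is at most
\begin{equation}\label{cov}
Cuy^{1-H}v^H+Cu^Hy^{-H}=C(uv)^H\bigl((u/v)^{(1-H)/2}+(u/v)^{H/2}\bigr).
\end{equation}
So \eqref{decor} holds.

In this case there are no exceptional values of $n$. Let $\mu_j:=\E\max_{0\le i\le j}X_{i/n}$. The differences
\[
\mu_j-\mu_{j-1}=\E\min_{1\le i\le j}(X_1-X_{1-i/n})^+
\]
do not increase in $j$, so $\mu_n-\mu_{n-1}\le\mu/n$. Moreover, $\mu_{n-1}=\E\max_{0\le i<n}X_{U+i/n}$, where $U$ is uniform on $[0,1/n]$ and independent of $X$. Given $X$, this shifted grid meets $A_h$ with probability at most $n|A_h|$. Therefore
\[
\Delta_n(X)\ge h\,\E(1-n|A_h|)^+-\mu/n .
\]
Take $h=n^{-\alpha}$ with $H<\alpha<1$. Theorem~\ref{theo1}(ii) and~\eqref{upper} then give $\Delta_n(X)=n^{-H+o(1)}$ as $n\to\infty$ through all integers.

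\smallskip
\noindent{\bf 3.~Sub-fractional Brownian motion.} This $H$-quasihelix~\cite{BGT} has the law of $(B^H_t+B^H_{-t})/\sqrt2$, where $B^H$ is a two-sided fBm. The covariance of two of its increments is a combination of four covariances that satisfy~\eqref{cov}. Hence \eqref{decor} holds, and Theorem~\ref{theo2}(ii) applies.

\smallskip
\noindent{\bf 4.~Bi-fractional Brownian motion.} For $H\in(0,1)$ and $K\in(0,1]$, the covariance $2^{-K}((t^{2H}+s^{2H})^K-|t-s|^{2HK})$ defines an $HK$-quasihelix~\cite{HV}. The contribution of the second term to the covariance of two increments obeys~\eqref{cov} with $HK$ in place of $H$. For the first term and a small $\epsilon>0$,
\[
\bigl|\partial_t\partial_s(t^{2H}+s^{2H})^K\bigr|\le\frac{C(ts)^{2H-1}}{\max\{t,s\}^{4H-2HK}}\le C\,t^{HK+\epsilon-1}s^{HK-\epsilon-1}.
\]
Integration over intervals of lengths $u\le v$ gives at most $C(uv)^{HK}(u/v)^\epsilon$. So \eqref{decor} holds, and the error is $n^{-HK+o(1)}$ along a set of density one.

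\section{Appendix: Geometric inequalities for quasihelices}

Here $X$ is an $H$-quasihelix, viewed as a curve in $L_2$. The first bound is a quantitative form of the fact that a snowflake metric admits no long, nearly straight chains of points (cf.~\cite{TW}).

\begin{proposition}\label{tube}
There is an $\eta\in(0,(1-\theta)/2]$, depending only on $H$ and $C_2/C_1$, such that, for any segment $I\subset L_2$ of length $r$ and any $0<w\le r$,
\[
\bigl|\{s:\operatorname{dist}(X_s,I)\le w\}\bigr|\le C\,(r/w)^{1-\eta}\,w^{1/H}.
\]
\end{proposition}

\begin{proof}
Fix an integer $M$ with $M-4>4(C_2/C_1)M^H$. Call a segment \emph{occupied} if some $X_s$ is within distance $w$ of it. If a segment is cut into $M$ equal parts of length $u\ge w$, then not all parts are occupied. Otherwise we could choose $s_1,\ldots,s_M$, one for each part in order, with $\|X_{s_{i+1}}-X_{s_i}\|_2\le4u$. Then $|s_M-s_1|\le M(4u/C_1)^{1/H}$ and
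\[
(M-4)u\le\|X_{s_M}-X_{s_1}\|_2\le4(C_2/C_1)M^Hu,
\]
which is false.

Subdivide $I$ in this way $l$ times, where $M^l\le r/w<M^{l+1}$. At most $(M-1)^l$ of the final parts are occupied. Each has length less than $Mw$, so it accounts for a set of times of diameter at most $((M+2)w/C_1)^{1/H}$. The claim follows with $\eta:=\min\{1-\log_M(M-1),\,(1-\theta)/2\}$.
\end{proof}

The next two proofs use the following construction. Let $S$ be compact and $t\in S$. Put $\mathcal L_0:=\{0\}$. Given $\mathcal L_{i-1}$, let $r_i$ be the largest distance from $X_s-X_t$, $s\in S$, to $\mathcal L_{i-1}$, and let $\mathcal L_i$ be spanned by $\mathcal L_{i-1}$ and a vector attaining that distance. Then $D(S)\ge r_1\ge r_2\ge\cdots$, and \eqref{flat} implies $r_1\cdots r_j\le V$.

\begin{proposition}\label{plate}
With $\eta$ as above, for all $R,V>0$,
\[
\Phi_{k+1}(R,V)\le C\,R^{\,k(1-\theta-\eta)-\eta}\,V^{\theta+\eta}.
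\]
\end{proposition}

\begin{proof}
Let $S$ and $t$ be as in the definition of $\Phi_{k+1}(R,V)$, and suppose first that $w:=r_{k+1}>0$. The vectors $X_s-X_t$, $s\in S$, lie within distance $w$ of a box in $\mathcal L_k$ with half-sides $r_1,\ldots,r_k$. The box lies within distance $w$ of a union of at most $C\prod_{i=2}^k(r_i/w)$ segments of length $2r_1$. We apply Proposition~\ref{tube} with radius $2w$ and then use $w\le V/(r_1\cdots r_k)$. This gives
\[
|S|\le C\,r_1^{1-\eta}r_2\cdots r_k\,w^{\theta+\eta}
\le C\,r_1^{1-\theta-2\eta}(r_2\cdots r_k)^{1-\theta-\eta}\,V^{\theta+\eta}.
\]
All exponents are non-negative and $r_i\le R$, so the claim follows.

If $r_{k+1}=0$, the vectors lie in a $k$-dimensional cube of side $2R$. The same covering with an arbitrarily small $w$ gives $|S|=O(w^{\theta+\eta})$, and so $|S|=0$.
\end{proof}

\begin{proposition}\label{scales}
If \eqref{decor} holds, then for every $j\ge1$ there is a constant $C(j)$ such that $\Phi_j(R,V)\le C(j)\,V^{1/(jH)}$ for all $R,V>0$.
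\end{proposition}

\begin{proof}
Let $S$ satisfy~\eqref{flat}, and put $w:=V^{1/j}\ge r_j$. Every increment of $X$ between points of $S$ is within distance $2w$ of the space $\mathcal L_{j-1}$, whose dimension is less than $j$. Choose $\epsilon\in(0,1)$ for which the supremum in~\eqref{decor} is at most $1/(4j)$, and let $u_0:=(4\sqrt j\,w/C_1)^{1/H}$.

There cannot be $j$ pairs of points of $S$ at distances $u_1,\ldots,u_j>u_0$ with $u_{i+1}\le\epsilon u_i$ for $1\le i<j$. Indeed, the corresponding normalized increments $\xi_i$ would be within distance $1/(2\sqrt j)$ of $\mathcal L_{j-1}$. Some combination $\sum a_i\xi_i$ with $\sum a_i^2=1$ is orthogonal to $\mathcal L_{j-1}$, so its norm would be at most $1/2$. But the Gram matrix of the $\xi_i$ has no eigenvalue below $3/4$.

Hence fewer than $2j$ of the ranges $(u_0\epsilon^{-l},u_0\epsilon^{-l-1}]$, $l\ge0$, contain a distance between two points of $S$. Let $f(l)$ be the largest measure of a compact subset of $S$ of diameter at most $u_0\epsilon^{-l}$. Then $f(0)\le u_0$ and $f(l+1)\le\lceil1/\epsilon\rceil f(l)$, while $f(l+1)=f(l)$ if the $l$th range contains no such distance. Therefore $|S|\le\lceil1/\epsilon\rceil^{2j}u_0$.
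\end{proof}

\end{document}
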